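# Mixup Below the Simplex Dimension: A Square-Root Law and an Emergent Cross-Polytope

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixup trains a classifier on convex combinations of examples and of their labels. Fisher, Meng and Papyan derived its optimal last-layer features in an unconstrained features model with $C$ classes, assuming that the classifier is a simplex equiangular tight frame (ETF). That assumption requires feature dimension $d\ge C-1$. We drop the assumption and enter the range $d<C-1$, where it cannot hold. For every $d\ge4$, vanishing weight decay drives the global minimizers to minimizers of a margin energy on neighborly polytopes. Our main theorem finds the sharp asymptotics of this energy when $n=C-d$ satisfies $2\le n=o(C)$: it exceeds the simplex value by a relative amount $(2+o(1))\sqrt n\,C^{-3/2}$. The optimal classifier breaks the symmetry between the classes. It places $2n$ of them near the vertices of a cross-polytope, and these classes asymptotically carry all of its affine dependencies. The features that mix two opposite vertices become arbitrarily long relative to typical features.

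## 1 Introduction

Take a classification task with $C\ge3$ equally likely classes and one-hot labels $e_1,\dots,e_C$. A network maps an input to a feature $h\in\mathbb R^d$. A classifier $W\in\mathbb R^{C\times d}$, with rows $w_i$, then produces logits $z=Wh$. Against a target distribution $y$, the loss is $\operatorname{CE}(z,y)=\log\sum_k e^{z_k}-\langle y,z\rangle$.

Papyan, Han and Donoho (2020) found that training on one-hot targets drives $W$ toward a simplex ETF. This means that $WW^\top$ is a positive multiple of $P=I-\mathbf 1\mathbf 1^\top/C$. The phenomenon, called Neural Collapse, is usually analyzed by treating the features as free variables (Mixon et al., 2020; Fang et al., 2021).

### 1.1 Mixup

Mixup (Zhang et al., 2018) blends examples from classes $i$ and $j$ and assigns the target
$$y_{ij}^\lambda=\lambda e_i+(1-\lambda)e_j .$$
Here $i,j$ are independent and uniform, and $\lambda$ is drawn independently from a law $D_\lambda$ on $(0,1)$. The example is *same-class* if $i=j$ and *different-class* otherwise.

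### 1.2 Problem Statement

Fisher et al. (2024, Theorem 3.1) assume that the optimal $W$ is a simplex ETF. They deduce that same-class features are multiples of $w_i$ and that different-class features run along a channel in the span of $w_i$ and $w_j$. Later work justifies simplex classifiers for symmetric soft labels (Du et al., 2026) and describes vanishing weight decay for sparse soft labels (Zhao et al., 2024). Both use a convex reformulation that needs $d\ge C-1$. This leaves the following question.

> *Which configuration does mixup select when the simplex does not fit in the feature space, and what does the missing room cost?*

### 1.3 Contributions

**Minimizers without the ETF assumption.** For $d\ge C-1$ we find all global minimizers at every weight decay (Proposition 2.1). For every $d\ge4$ we identify the limits of the classifier and the channels through a margin energy (Theorem 2.2). These two steps adapt known methods.

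**The geometry below the simplex dimension.** Our main result, Theorem 2.3, determines the excess energy with its sharp constant throughout $2\le C-d=o(C)$. It also shows that every minimizer contains an approximate cross-polytope. No symmetry or normalization is imposed on the classifier.

### 1.4 Results Summary

For vanishing weight decay, and with $n=C-d$, the results are as follows.

| Dimension | Optimal classifier | Energy relative to the simplex |
|---|---|---|
| $d\ge C-1$ | simplex ETF | $1$ |
| $d=C-2$, $C\to\infty$ | four classes approach a square | $1+(2\sqrt2+o(1))C^{-3/2}$ |
| $2\le n=o(C)$ | $2n$ classes approach a cross-polytope, in mean square | $1+(2+o(1))\sqrt n\,C^{-3/2}$ |

## 2 Unconstrained features model for mixup

We write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell_1$ norms, and $\|\cdot\|$ for the operator norm. The objective of Fisher et al. is
$$L(W,h)=\mathbb E\Big[\operatorname{CE}(Wh_{ij}^\lambda,y_{ij}^\lambda)+\frac{\lambda_H}2|h_{ij}^\lambda|^2\Big]+\frac{\lambda_W}2\|W\|_F^2,\qquad \lambda_W,\lambda_H>0. \tag{1}$$
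Given $W$, each target has a unique optimal feature, and we use this version of $h$ for every $\lambda$. The remaining function of $W$ is continuous and coercive, so minimizers exist. Put $\tau=\sqrt{\lambda_W\lambda_H}$.

### 2.1 Optimal classifier and features when the simplex fits

For $\gamma>0$, let $z_\gamma(y)$ minimize $\operatorname{CE}(z,y)+|z|^2/(2\gamma)$, and let $r_\gamma(y)=y-\operatorname{softmax}z_\gamma(y)$.

**Proposition 2.1.** *Let $d\ge C-1$ and $\tau_c^2=\mathbb E[\lambda^2+(1-\lambda)^2]/C$. If $\tau\ge\tau_c$, the only minimizer of (1) is zero. If $\tau<\tau_c$, a unique $\gamma>0$ satisfies $\mathbb E|r_\gamma(y)|^2=(C-1)\tau^2$, and the minimizers are exactly the pairs with*
$$WW^\top=\lambda_H\gamma P,\qquad h_{ij}^\lambda=W^\top r_\gamma(y_{ij}^\lambda)/\lambda_H .$$

Appendix A.1 gives the proof. The coordinates of $r_\gamma(y_{ij}^\lambda)$ outside $\{i,j\}$ are equal, and $\sum_kw_k=0$. We therefore recover the configuration of Fisher et al. without their hypothesis.

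### 2.2 Vanishing weight decay in lower dimensions

Let $V\in\mathbb R^{C\times d}$ have rows $v_i$, and let $S$ be a set of one or two classes. Call $u\in\mathbb R^d$ *feasible for $S$* if the numbers $\langle u,v_i\rangle$, $i\in S$, are equal and exceed each $\langle u,v_k\rangle$, $k\notin S$, by at least $1$. Let $u_S$ be the shortest feasible vector, with $|u_S|=\infty$ if there is none.

Call $V$ *neighborly* if every $u_S$ exists. Neighborly matrices exist whenever $d\ge4$: take $v_k=(k,k^2,k^3,k^4)$ and read $u$ from the polynomial $-(x-i)^2(x-j)^2$. By Radon's theorem, none exists when $d<\min\{4,C-1\}$.

With $S=\{i,j\}$ distributed as in mixup, define
$$\mathcal E(V)=\frac{g^2}2\|V\|_F^2+\frac12\,\mathbb E|u_S|^2,\qquad g=\frac{\sqrt{2C-3}}{C},\qquad \mathcal E_d=\inf_{V\in\mathbb R^{C\times d}}\mathcal E(V).$$
For neighborly $V$, $i\ne j$ and $\theta\in[0,1)$, let $u_{ij}^\theta$ be the shortest $u$ satisfying
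$$\langle u,v_i-v_j\rangle=\theta,\qquad \langle u,v_i-v_k\rangle\ge1\quad(k\ne i,j). \tag{2}$$
In particular, $u^0_{ij}=u_{\{i,j\}}$.

**Theorem 2.2.** *Fix $C$ and $d\ge\min\{4,C-1\}$, and let $\tau\to0$. Put $R=\log(1/\tau)$ and $\alpha^2=gR\sqrt{\lambda_H/\lambda_W}$, and let $L_0$ be the mean entropy of the targets. Then*
$$\min L=L_0+\frac{\tau R}{g}\big(\mathcal E_d+o(1)\big).$$
*For global minimizers $(W,h)$, the matrices $W/\alpha$ are bounded, and each limit point $V$ is a neighborly minimizer of $\mathcal E$. Along a sequence with $W/\alpha\to V$:*

1) ***Same-Class:*** *$(\alpha/R)\,h_{ii}^\lambda\to u_{\{i\}}$.*

2) ***Different-Class:*** *$(\alpha/R)\,h_{ij}^{\lambda}\to u_{ij}^\theta$ whenever $\lambda=\lambda(\tau)\ge\frac12$ and $R^{-1}\log\frac1{1-\lambda}\to\theta\in[0,1)$. For fixed $\lambda\in(0,1)$, the limit is $u_{\{i,j\}}$.*

Appendix A.2 gives the proof.

**Interpretation of Theorem.** Each pair of classes spans an edge of the limiting polytope, and the features mixing that pair concentrate along a normal to the edge. When $d\ge C-1$ we have $VV^\top=P$ and $u_{ij}^\theta=v_i+(1-\theta)v_j$. For three classes, these segments trace the hexagon that Fisher et al. obtained numerically. The simplex energy is
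$$\mathcal E_{C-1}=g^2(C-1)=2-O(1/C).$$

### 2.3 The optimal configuration when the simplex does not fit

**Theorem 2.3 (main theorem).** *Consider any sequence of pairs $(C,d)$ with $n=C-d\ge2$ and $\varepsilon=\sqrt{n/C}\to0$. Then*
$$\mathcal E_d=\mathcal E_{C-1}+(4+o(1))\frac{\sqrt n}{C^{3/2}}. \tag{3}$$
*Every minimizer $V$ of $\mathcal E$ has the following properties.*

1) ***Norms and Angles:*** *Uniformly in $i\ne k$, we have $|v_i|=1+O(\sqrt\varepsilon)$ and $\langle v_i,v_k\rangle\le O(\sqrt\varepsilon)$. All but $O(\sqrt\varepsilon\,C)$ classes $i$ satisfy $\max_{k\ne i}|\langle v_i,v_k\rangle|=O(\sqrt\varepsilon)$.*

2) ***Cross-Polytope:*** *There are $n$ disjoint pairs of classes $\{i_l,j_l\}$ such that*
$$\sum_{l=1}^n|v_{i_l}+v_{j_l}|^2=o(n),\qquad \|(I-\Pi_*)\Pi_V\|_F^2=o(n).$$
*Here $\Pi_*$ is the orthogonal projector onto $\operatorname{span}\{e_{i_l}+e_{j_l}\}_{l\le n}$. The matrix $\Pi_V$ is the orthogonal projector onto the affine dependencies $\{\kappa:V^\top\kappa=0,\ \mathbf 1^\top\kappa=0\}$.*

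3) ***Same-Class:*** *$\frac1C\sum_i|u_{\{i\}}-v_i|^2=O(\varepsilon)$.*

4) ***Different-Class:*** *$\frac1{C^2}\sum_{i\ne j}|u_{\{i,j\}}-v_i-v_j|^2=O(\varepsilon/C)$. In contrast, $|u_{\{i_l,j_l\}}|\to\infty$ for all but $o(n)$ of the pairs in 2).*

Appendices A.3–A.6 give the proof.

**Interpretation of Theorem.** By 1), two nearly opposite rows are nearly orthogonal to every other row. For fixed $n$, the $2n$ paired rows therefore converge, up to an orthogonal map, to the vertices of a regular $n$-dimensional cross-polytope. For growing $n$, their Gram matrix converges to that of the cross-polytope in mean square per row, as Appendix A.6 shows.

The objective treats all classes alike, yet a vanishing fraction of them absorbs the shortage of dimensions. A single missing dimension is absorbed by four classes that approach a square. Most features keep the additive form they have for a simplex. The paired rows cannot be exactly opposite, because mixup requires an edge between them, and their channels become very long.

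By Theorem 2.2, these conclusions describe the global minimizers of (1), for every $D_\lambda$, when the limit $\tau\to0$ is taken first.

## 3 Related work

Fisher et al. (2024) introduced objective (1) and solved it conditionally on a simplex classifier.

Du et al. (2026) proved that finite families of soft targets invariant under a 2-transitive group yield a simplex ETF, in a norm-constrained model with enough dimensions. Proposition 2.1 is a version of this fact for weight decay and a continuum of targets. Its proof uses the type of convex certificate found in Zhu et al. (2021).

Zhao et al. (2024) obtained a maximum-margin limit for sparse soft labels when the rank constraint is inactive, following the regularization-path approach of Rosset et al. (2003). Theorem 2.2 carries this idea to an active rank constraint and resolves the dependence on $\lambda$.

Neighborly polytopes are classical (Gale, 1963). Grivas et al. (2023), Wang et al. (2026) and Zucchet et al. (2026) use them to decide when sparse targets are representable. The threshold $\min\{4,C-1\}$ is thus known. Our question is which representation the objective prefers.

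For one-hot labels and unit vectors, Jiang et al. (2024) relate $d<C-1$ to maximum-margin codes. Alcala et al. (2026) study the orthoplex regime of that model, where mutually orthogonal regular simplices arise. The extremal role of the cross-polytope among obtuse configurations goes back to Rankin (1955), and the Perron–Frobenius argument we use for such configurations is standard. We know of no earlier counterpart of (3), or of the accompanying structure, under weight decay.

## 4 Conclusion

The simplex assumption in the theory of mixup is unnecessary when $d\ge C-1$. Just below that dimension, a different structure takes over: the excess energy grows as the square root of $C-d$, and $2(C-d)$ classes approach a cross-polytope.

Theorem 2.3 is asymptotic, and it leaves some angles among $o(C)$ exceptional classes undetermined. When $d/C$ stays away from $1$, we have only the variational description of Theorem 2.2. Explicit minimizers in that range, and at fixed positive weight decay below the simplex dimension, remain open.

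## A Theoretical Model

### A.1 Proof of Proposition 2.1

Stationarity gives $z_\gamma=\gamma r_\gamma$. Extend this to $\gamma=0$ by setting $z_0=0$ and $r_0=y-\mathbf 1/C$. The function $\mathbb E|r_\gamma|^2$ is continuous and equals $(C-1)\tau_c^2$ at zero. Comparison with $z=0$ shows that it is at most $2\log C/\gamma$. Hence a suitable $\gamma>0$ exists if $\tau<\tau_c$. Otherwise take $\gamma=0$.

Write $z=z_\gamma(y)$ and $r=r_\gamma(y)$. Permutation symmetry and $r\perp\mathbf 1$ give $\mathbb E[rr^\top]=\min\{\tau,\tau_c\}^2P$. By convexity,
$$\operatorname{CE}(Wh,y)\ge\operatorname{CE}(z,y)-\langle r,Wh-z\rangle,$$
with equality exactly when $PWh=z$. Completing the square yields
$$L\ge\mathbb E[\operatorname{CE}(z,y)+\langle r,z\rangle]+\frac{\lambda_H}2\mathbb E\Big|h-\frac{W^\top r}{\lambda_H}\Big|^2+\frac{\tau^2\|W\|_F^2-\mathbb E|W^\top r|^2}{2\lambda_H}.$$
The last two terms are nonnegative. If $L$ equals the first term, then $W=PW$, and almost surely $h=W^\top r/\lambda_H$ and $WW^\top r=\lambda_H\gamma r$. Multiplying by $r^\top$ and averaging gives $WW^\top=\lambda_H\gamma P$.

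Conversely, such pairs exist when $d\ge C-1$, and they attain the bound. Any admissible $\gamma$ thus describes all minimizers, so $\gamma$ is unique. ∎

### A.2 Proof of Theorem 2.2

Substitute $W=\alpha V$ and $h=Ru/\alpha$, and optimize the features. Then $g(L-L_0)/(\tau R)$ becomes $\frac{g^2}2\|V\|_F^2+\mathbb E\,\phi_\tau(V,y)$, where
$$\phi_\tau(V,y)=\min_u\Big\{\frac g{\tau R}\operatorname{KL}\big(y\,\|\operatorname{softmax}(RVu)\big)+\frac12|u|^2\Big\}.$$
Let $V_\tau\to V$, and let $y=y_{ij}^\lambda$ be as in part 2), with $S=\{i,j\}$. The same-class case is identical after deleting the equality constraint in (2).

**Lower bound.** Suppose $\phi_\tau(V_\tau,y)$ is bounded along a subsequence. The optimal $u$ is then bounded, and its prediction $p$ satisfies
$$\sum_k(\sqrt{p_k}-\sqrt{y_k})^2\le\operatorname{KL}(y\|p)=O(\tau R).$$
Thus $p_k=O(\tau R)$ off $S$. Since $\theta<1$, we also have $p_k/y_k\to1$ on $S$. Taking logarithms and dividing by $R$ shows that every limit point of $u$ satisfies (2). Hence $\liminf\phi_\tau\ge\frac12|u_{ij}^\theta|^2$, where the right side is infinite if (2) has no solution.

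**Upper bound.** Suppose $V$ is neighborly, so that $v_i\ne v_j$, and fix $\eta>0$. Add an $o(1)$ multiple of $v_i-v_j$ to $u_{ij}^\theta+\eta u_S$ so that $p_i/p_j=y_i/y_j$ under $V_\tau$. Eventually each logit outside $S$ lies at least $(1+\eta/2)R$ below logit $i$. Therefore
$$\operatorname{KL}(y\|p)=-\log(p_i+p_j)=O(\tau^{1+\eta/2}).$$
Letting $\eta\to0$ proves $\phi_\tau\to\frac12|u_{ij}^\theta|^2$. The shortest solution of (2) is unique, so the optimal features converge to it.

**Averaging.** For fixed neighborly $V$ and any $\lambda\ge\frac12$, take
$$u=Mu_S+\min\Big\{2,\frac1R\log\frac\lambda{1-\lambda}\Big\}\frac{v_i-v_j}{|v_i-v_j|^2}.$$
For a large constant $M$, all logits outside $S$ lie at least $2R$ below logit $i$. Also $y_j/p_j\le y_i/p_i\le1+C\tau^2$, so $\operatorname{KL}(y\|p)\le C\tau^2$. Thus $\phi_\tau(V,\cdot)$ is uniformly bounded.

By dominated convergence, the rescaled optimal value has limit superior at most $\mathcal E_d$. In particular, $W/\alpha$ is bounded. If $W/\alpha\to V$, Fatou's lemma and the lower bound give a limit inferior of at least $\mathcal E(V)$. So $\mathcal E(V)=\mathcal E_d<\infty$, and all the assertions follow. ∎

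### A.3 An identity for the excess energy

Translating all rows of $V$ does not change any $u_S$. Minimizers are therefore centered, and from now on we assume $\sum_iv_i=0$. Write $v_S=\sum_{i\in S}v_i$.

A given class lies in $S$ with probability $(2C-1)/C^2$, and two given classes both do so with probability $2/C^2$. Hence $\mathbb E|v_S|^2=g^2\|V\|_F^2$.

For $u$ feasible for $S$ and $i\in S$, define the slack
$$\sigma_S(u)=\frac1C\sum_{k\notin S}\big(\langle u,v_i-v_k\rangle-1\big)\ge0 .$$
Since $\sum_k\langle u,v_k\rangle=0$, we have
$$\langle u,v_k\rangle\le\sigma_S(u)-\frac{|S|}C+1_{k\in S},\quad\text{with equality for }k\in S. \tag{4}$$
Consequently,
$$\tfrac12|v_S|^2+\tfrac12|u|^2=|S|\Big(1-\frac{|S|}C\Big)+c_S(u),\qquad c_S(u):=|S|\sigma_S(u)+\tfrac12|u-v_S|^2\ge0 .$$
Write $\sigma_S=\sigma_S(u_S)$ and $c_S=c_S(u_S)$. If $VV^\top=P$, then $u=v_S$ is feasible and gives $c_S=0$. It follows that $\mathcal E_{C-1}=\mathbb E[|S|(1-|S|/C)]=g^2(C-1)$, and
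$$\Delta:=\mathcal E(V)-\mathcal E_{C-1}=\mathbb E\,c_S . \tag{5}$$
In this notation, (3) says that $\min_V C\Delta=(4+o(1))\varepsilon$. All implied constants below are absolute unless $n$ is explicitly held constant.

### A.4 Proof of Theorem 2.3: the upper bound

Put $\delta=\varepsilon^{1/3}$ and $t^2=1/(\varepsilon C)$, so that $nt^2=\varepsilon$. Take an orthonormal basis of $\mathbb R^{d+1}$ consisting of $f_0$, vectors $f_l,f_l'$ for $1\le l\le n$, and $C-3n$ further vectors.

Assign the further vectors, as $p_k$, to $C-3n$ *ordinary* classes. Divide the other classes into $n$ triples, and assign to triple $l$ the unit vectors
$$p_{l,\pm}=\pm\sqrt{1-\delta^2}\,f_l+\delta f_l',\qquad p_{l,0}=-f_l' .$$
Distinct vectors $p_i$ have nonpositive inner products. Set $q_i=p_i+tf_0$ for the classes $(l,\pm)$, and $q_i=p_i$ otherwise. The vector
$$\omega=\sum_{k\text{ ordinary}}p_k-\sum_lf_l'+\frac{1+\delta}tf_0$$
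satisfies $\langle\omega,q_i\rangle=1$ for all $i$. Thus the centered rows $v_i=q_i-\bar q$ lie in $\omega^\perp\cong\mathbb R^d$. We may bound $c_S$ by $c_S(u)$ for any feasible $u\in\mathbb R^{d+1}$, because projection onto $\omega^\perp$ preserves feasibility and does not increase the norm.

**Case: $S=\{i,j\}$ is a pair within one triple.** The vector $(p_i+p_j)/(1+\langle p_i,p_j\rangle)$ is feasible and has squared norm at most $\delta^{-2}$. Hence $c_S=O(\delta^{-2})$. This case has probability $6\varepsilon^2/C$.

**Case: all other $S$.** The vector $u=\sum_{i\in S}p_i-|S|\omega/C$ is feasible. Its slack is at most $4/C$ and vanishes unless $S$ meets a triple. The slack therefore contributes $O(\varepsilon^2/C)$ to (5).

Let $\nu$ count the classes $(l,\pm)$ in $S$. Then
$$u-v_S=-\nu tf_0+\frac{|S|}C\Big(2\delta\sum_lf_l'-\frac{1+\delta-2\varepsilon}t f_0\Big).$$
The bracket has squared norm $(1+O(\delta))/t^2$, and $\mathbb E\nu\le\mathbb E\nu^2\le4\varepsilon^2+8\varepsilon^4$. So the term $\frac12|u-v_S|^2$ contributes at most
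$$2\varepsilon^2t^2+\frac{2+O(\delta)}{C^2t^2}+O\Big(\frac{\varepsilon^2}C\Big).$$

Adding the two cases gives $C\Delta\le4\varepsilon+O(\varepsilon^{4/3})$. ∎

### A.5 Proof of Theorem 2.3: the lower bound

Let $V$ be a minimizer, so that $C\Delta\le5\varepsilon$ eventually. By passing to subsequences, we may assume that $n$ is constant or that $n\to\infty$. Put $\rho=(C-2)/(C-1)$. Sums over $i\ne j$ run over ordered pairs.

**Step 1: the rows are almost unit and almost obtuse.** Let $\bar u_i$ and $\sigma_i$ be the averages of $u_{\{i,j\}}$ and $\sigma_{\{i,j\}}$ over $j\ne i$. The corresponding average of $v_i+v_j$ is $\rho v_i$. Set $r_i=\bar u_i-\rho v_i$. Jensen's inequality, (4) and (5) give
$$\sum_i(\sigma_i+|r_i|^2)=O(\varepsilon),\qquad\langle\bar u_i,v_i\rangle=1-\tfrac2C+\sigma_i,\qquad\langle\bar u_i,v_k\rangle\le\sigma_i\quad(k\ne i). \tag{6}$$

Write $G=VV^\top=I-B+N$, where $B_{ii}=0$ and $B_{ik}=\max\{-G_{ik},0\}$ for $i\ne k$. Using (6) for both $(i,k)$ and $(k,i)$, we obtain
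$$\rho|N_{ik}|\le\sqrt{\sigma_i\sigma_k}+|\langle r_i,v_k\rangle|+|\langle r_k,v_i\rangle|+1_{i=k}/C .$$
Thus $\|N\|_F=O(\sqrt\varepsilon)(1+\|V\|)$.

Since $G\succeq0$, the largest eigenvalue of $B$ is at most $1+\|N\|$. That eigenvalue equals $\|B\|$, because $B$ is symmetric and entrywise nonnegative. Hence $\|V\|^2\le2+2\|N\|$, and so
$$\|N\|_F=O(\sqrt\varepsilon),\qquad\|B\|\le1+o(1),\qquad\|G\|\le2+o(1). \tag{7}$$

**Step 2: a certificate for one pair.** Let $S=\{i,j\}$ with $i\ne j$, and let $b\ge0$ satisfy $|b|_1\le1$. By (4) and $\sigma_S\ge0$,
$$\langle u_S,V^\top b\rangle\le\sigma_S-\tfrac2C|b|_1+b_i+b_j.$$
Combine this with $2\langle u,x\rangle+\frac12|u-v|^2\ge2\langle v,x\rangle-2|x|^2$ to get
$$c_{\{i,j\}}\ge\frac4C|b|_1-2(b_i+b_j)+2\langle v_i+v_j,V^\top b\rangle-2|V^\top b|^2 . \tag{8}$$

**Step 3: points for which no single class is essential.** Fix an $(n-1)$-dimensional space $K$ of affine dependencies of $V$, and let $\Pi$ be its orthogonal projector. For $a\ge0$, put $\mathcal R(a)=\{b\ge0:b-a\in K\}$. Every $b\in\mathcal R(a)$ has $|b|_1=|a|_1$ and $V^\top b=V^\top a$. Define
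$$\mathcal A=\{a\ge0:\text{ for each }i,\text{ some }b\in\mathcal R(a)\text{ has }b_i=0\},$$
$$\ell(a)=|a|_1-\frac1{2(C-1)}\sum_{i\ne j}\min_{b\in\mathcal R(a)}(b_i+b_j).$$
The set $\mathcal A$ is a polyhedral cone. The function $\ell$ is continuous, positively homogeneous and superadditive. For $a\in\mathcal A$ and any set $T$ of classes,
$$\frac\rho2|a|_1\le\ell(a)\le|a|_1,\qquad\ell(a)\ge\sum_{i\in T}a_i-\frac{|T|\,|a|_1}{C-1}. \tag{9}$$
For the first lower bound, use one representation vanishing at $i$ for all pairs $(i,j)$. For the second, use such a representation for every pair containing a class $i\in T$, and use $b=a$ for the remaining pairs.

Our test vector is
$$\hat a_i=\max_{\kappa\in\mathcal B}\kappa_i\in[0,\tfrac12],\qquad\mathcal B=\{\kappa\in K:\kappa_k\le\tfrac12\text{ for all }k\}.$$
The set $\mathcal B$ is compact because $K\perp\mathbf 1$. If $\kappa$ attains the $i$-th maximum, then $\hat a-\kappa$ is nonnegative and vanishes at $i$. Thus $\hat a\in\mathcal A$. Also $\hat a\ne0$, since $n\ge2$.

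Choose $a^*$ to minimize $|V^\top a|$ on the nonempty compact set $\{a\in\mathcal A:\ell(a)=1\}$. Put $x=V^\top a^*$, $t=|x|$ and $\xi=Vx$. For $a\in\mathcal A$ and $\eta>0$, homogeneity and superadditivity give $|x+\eta V^\top a|\ge t(1+\eta\ell(a))$. Squaring and letting $\eta\to0$ yields
$$\langle\xi,a\rangle\ge t^2\ell(a). \tag{10}$$

**Step 4: summing the certificates.** Choose $b^i\in\mathcal R(a^*)$ with $b^i_i=0$, and choose $b^{ij}\in\mathcal R(a^*)$ to minimize $b_i+b_j$. Let $a\in\mathcal A$ have entries at most $\frac12$, let $0\le s\le\rho/2$, and put $\mu=\rho-2s$. For the pair $(i,j)$, apply (8) to
$$b=s\,b^{ij}+\mu a_k\,b^k,\qquad\text{where }k\in\{i,j\}\text{ maximizes }a_k .$$
With $\theta_{ij}=s+\mu\max\{a_i,a_j\}\le\rho/2$, we have $V^\top b=\theta_{ij}x$. Also $|b|_1=\theta_{ij}|a^*|_1\le1$ by (9), so (8) applies. We sum its terms over $i\ne j$.

Since $\ell(a^*)=1$ and $\sum_jb^i_j\le2/\rho$, the first two terms sum to at least $4s(C-1)-O(|a|_1)$.

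For the third term, write $\max\{a_i,a_j\}=a_i+a_j-\min\{a_i,a_j\}$. We have $\sum_i\xi_i=0$, $|\xi|=O(t)$ and $\min\{a_i,a_j\}\le\sqrt{a_ia_j}$. Cauchy–Schwarz then gives
$$\sum_{i\ne j}\theta_{ij}(\xi_i+\xi_j)\ge2(C-2)\mu\langle\xi,a\rangle-O(t\sqrt C\,|a|_1).$$

For the fourth term, $\sum_{i\ne j}\theta_{ij}^2\le C^2s^2+4Cs|a|_1+2C|a|^2$.

Now use (10) and $C^2\Delta\ge\sum_{i\ne j}c_{\{i,j\}}$. The result is
$$C\Delta\ge4s\big(1-\tfrac1C\big)-2Cs^2t^2+4t^2\big(\ell(a)-|a|^2\big)-O(|a|_1)\Big(\frac{1+t^2}C+\frac t{\sqrt C}+st^2\Big).$$
Taking $a=0$ and $s=2\varepsilon$ gives $5\varepsilon\ge6\varepsilon-8C\varepsilon^2t^2$. Hence $1/(Ct^2)\le8\varepsilon$. We may therefore take $s=1/(Ct^2)$, which gives
$$C\Delta\ge\frac{2-4/C}{Ct^2}+4t^2\big(\ell(a)-|a|^2-O(\sqrt\varepsilon)|a|_1\big).$$
The arithmetic–geometric mean inequality eliminates $t$:
$$\ell(a)-|a|^2-O(\sqrt\varepsilon)|a|_1\le(1+o(1))\,\frac n2\Big(\frac{C\Delta}{4\varepsilon}\Big)^2. \tag{11}$$

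**Step 5: inserting the test vector.** By (9),
$$\ell(\hat a/2)-|\hat a/2|^2\ge(\rho/4-1/8)|\hat a|_1.$$
So (11), applied to $\hat a/2$, gives $|\hat a|_1=O(n)$.

Let $T=\{i:\hat a_i>\varepsilon\}$. Then $|T|=O(\varepsilon C)$ and $\sum_{i\notin T}\hat a_i^2=O(\varepsilon n)$. Applying (9) and (11) to $\hat a$ gives
$$|\hat a|^2+\sum_{i\in T}\hat a_i(1-2\hat a_i)\le\frac n2\Big(\frac{C\Delta}{4\varepsilon}\Big)^2+o(n). \tag{12}$$

We also need $V^\top\hat a$ to be small. Since $\hat a\in\mathcal A$, (6) gives $\langle\bar u_i,V^\top\hat a\rangle\le\sigma_i|\hat a|_1$ for every $i$. Multiply by $\hat a_i$ and sum to obtain
$$\rho|V^\top\hat a|^2\le O(\sqrt{\varepsilon n})\,|V^\top\hat a|+O(\varepsilon n).$$
Therefore
$$|V^\top\hat a|^2=O(\varepsilon n). \tag{13}$$

**Step 6: the test vector is long.** We claim that
$$|\hat a|^2\ge n/2-o(n). \tag{14}$$
The sum in (12) is nonnegative, so this claim implies $C\Delta\ge(4-o(1))\varepsilon$ and completes the proof of (3).

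From $G\preceq\|G\|(I-\Pi)$ and (7), we get $\pi:=\max_i\Pi_{ii}\le\frac12+o(1)$. If $\Pi_{ii}>0$, Cauchy–Schwarz shows that $\Pi e_i/(2\sqrt{\pi\Pi_{ii}})\in\mathcal B$. Thus
$$\Pi_{ii}\le4\pi\,\hat a_i^2\qquad\text{for all }i. \tag{15}$$

**Case: $n\to\infty$.** Summing (15) proves (14), because $\operatorname{tr}\Pi=n-1$.

**Case: $n$ is constant.** Let $J_0=\{j:\hat a_j=\frac12\}$. For nonzero $\kappa\in K$ we have $\kappa/(2\max_k\kappa_k)\in\mathcal B$. Hence, whatever the value of $n$,
$$\text{the largest coordinate of each nonzero }\kappa\in K\text{ is positive and is attained in }J_0. \tag{16}$$

Put $c=1/(5|\hat a|_1)$, which is bounded away from zero. Choose a maximal set $J\subseteq J_0$ such that $|\Pi(e_j-e_k)|>c$ for distinct $j,k\in J$.

Suppose $|J|\le n-1$. Some unit vector $\kappa\in K$ then vanishes on all but one element of $J$ and is nonpositive on that element. Maximality gives $\kappa_j\le c$ on $J_0$, and (16) extends this bound to every coordinate. Thus $\kappa/(2c)\in\mathcal B$, and its $\ell_1$ norm is at least $\frac52|\hat a|_1$. However, every element of $\mathcal B$ sums to zero and is dominated by $\hat a$, so its $\ell_1$ norm is at most $2|\hat a|_1$. This contradiction shows $|J|\ge n$. Discard elements until $|J|=n$.

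For distinct $j,k\in J$, let $\kappa$ be the unit vector along $\Pi(e_j-e_k)$, and put $z=\kappa-(\kappa_j+\kappa_k)\hat a$. Then $z_j=-z_k>c/2$ and $|z|=O(1)$. By (13), $V^\top z=o(1)$. If $\tilde z$ is the entrywise absolute value of $z$, then
$$0\le\tilde z^\top G\tilde z\le z^\top Gz-c^2B_{jk}+2\|N\|\,|z|^2 .$$
So $B_{jk}=o(1)$, and $f=\mathbf 1_J$ satisfies $f^\top Gf=n+o(1)$. By (7),
$$|f-\tfrac12Gf|^2\le n-\big(1-\tfrac14\|G\|\big)f^\top Gf\le\tfrac n2+o(1).$$
By (13), $\langle\hat a,f-\frac12Gf\rangle=\frac n2+o(1)$. Cauchy–Schwarz now proves (14). ∎

### A.6 Proof of Theorem 2.3: the configuration

**Part 1).** The first two bounds follow from (7). For the last, average (4) over $j\ne i$. The gaps in the averaged inequalities are nonnegative and sum to $C\sigma_i$, so $\langle\bar u_i,v_k\rangle\ge-2/C-C\sigma_i$. By (6), all but $O(\sqrt\varepsilon\,C)$ classes have $C\sigma_i\le\sqrt\varepsilon$. Since $|r_i|=O(\sqrt\varepsilon)$, these classes have the stated property.

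**Part 2).** Combining (3), (12) and (14) gives
$$|\hat a|^2=\tfrac n2+o(n),\qquad\sum_{i\in T}\hat a_i(1-2\hat a_i)=o(n).$$
Let $F=\{i:\hat a_i>\frac14\}$, and let $D$ be the coordinate projector onto $F$. Then $|\hat a-\frac12\mathbf 1_F|^2=o(n)$, so $|F|=2n+o(n)$. By (15), $\|(I-D)\Pi\|_F^2=o(n)$.

Applying (16) to $-\kappa$ shows that every $\kappa\in K$ has a nonpositive coordinate in $J_0$. Hence $|\hat a-\Pi\hat a|\ge\frac12$. Let $Q$ be the rank-$n$ orthogonal projector onto $K+\mathbb R\hat a$. By (13), $\operatorname{tr}(GQ)=o(n)$.

We also have $\|(I-D)Q\|_F^2=o(n)$. When $n\to\infty$, the added direction contributes at most $1$. When $n$ is constant, both $(I-D)\hat a$ and $(I-D)\Pi\hat a$ tend to zero.

By (7), $\operatorname{tr}(BQ)=n+o(n)$. Put $B_F=DBD$. Then
$$|\operatorname{tr}((B-B_F)Q)|\le2\|B\|\sqrt n\,\|(I-D)Q\|_F=o(n).$$
Since $\operatorname{tr}B_F=0$, it follows that
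$$\langle B_F,2Q-D\rangle=2n+o(n),\qquad\|2Q-D\|_F^2=2n+o(n),$$
$$\|B_F\|_F^2\le|F|\,\|B\|^2\le2n+o(n).$$
These three relations imply
$$\|B_F-(2Q-D)\|_F^2=o(n),\qquad\|B_F\|_F^2=2n+o(n). \tag{17}$$

Let $\beta=\max\{1,\|B\|\}=1+o(1)$. The entries of $B_F$ lie in $[0,\beta]$ and sum to at most $\beta|F|$. Together with (17), this gives
$$\sum_{i,k\in F}B_{ik}(\beta-B_{ik})=o(n).$$
Let $M$ be the zero–one matrix marking the entries of $B_F$ above $\frac34$. Each row has at most one such entry, because eventually $2(\frac34)^2>\beta^2$. So $M$ is the adjacency matrix of a matching, and the last display gives $\|B_F-M\|_F^2=o(n)$. In particular, $\|DGD-(D-M)\|_F^2=o(n)$.

By (17), the matching has $n+o(n)$ edges and covers all but $o(n)$ classes of $F$. Moreover, $\|Q-\frac12(D+M)\|_F^2=o(n)$. On its edges, $|v_i+v_k|^2=2(1-B_{ik})+o(1)$ uniformly. These numbers sum to $o(n)$ by Cauchy–Schwarz.

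Add or delete $o(n)$ disjoint pairs so that there are exactly $n$. This proves the first assertion of 2) and gives $\|Q-\Pi_*\|_F^2=o(n)$. Since $Q\Pi=\Pi$, we obtain $\|(I-\Pi_*)\Pi\|_F^2=o(n)$.

It remains to replace $\Pi$ by $\Pi_V$. Put $n'=\min\{C-\operatorname{rank}V,\,2n\}\ge n$. Then $\mathcal E(V)\ge\mathcal E_{C-n'}$, so (3) forces $n'=n+o(n)$. Hence $\Pi_V-\Pi$ is a projector of rank $o(n)$, and the second assertion follows.

**Parts 3) and 4).** By (5), $\mathbb E|u_S-v_S|^2\le2\Delta=O(\varepsilon/C)$. Each ordered pair of classes has probability $C^{-2}$, which gives both mean-square bounds.

Finally, (4) gives $\langle u_{\{i,j\}},v_i+v_j\rangle\ge2-4/C$. Therefore
$$|u_{\{i_l,j_l\}}|\ge\frac{2-4/C}{|v_{i_l}+v_{j_l}|}.$$
By part 2) and Markov's inequality, the right side tends to infinity for all but $o(n)$ indices $l$. ∎
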